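# When Is Partial Enough? Minimax Rates for Nonconvex Federated Learning with Partial Network Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial network updates let each federated client train only a fraction $1/M$ of the layers in a round. For their FedPart method, Wang et al. (2024) bound the squared gradient of the trainable layers by $O(1/\sqrt{MNT})$, with $N$ clients and $T$ samples per client. We determine, up to universal constants, the minimax squared norm of the *full* gradient. We assume $L$-smooth nonconvex client losses, initial gap $\Delta$ and noise variance $\sigma^2$, and allow arbitrary heterogeneity. The answer depends on the smoothness $\ell$ of the global loss within one layer. With $MJ$ layers, $L/(MJ)\le\ell\le L$, $N\ge2$, $R\ge12M$ rounds and $NT\ge M\sigma^2/(\ell\Delta)$, it is
$$A\Delta/R+\sqrt{B\Delta\sigma^2/(NT)}.$$
For a fixed cycle of layer groups, $A=ML$ and $B=M\min\{L,J\ell\}$. For freely chosen masks shared by all clients, $A=B=L+M\ell$. Client-specific masks leave $B$ unchanged and reduce $A$ to $L+M\min\{\ell,L/\sqrt N\}$. The lower bounds hold, in sufficiently high dimension, for all randomized algorithms that observe masked stochastic gradients on fresh samples.

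## 1 Introduction

Standard federated learning trains and averages every parameter in every round. Wang et al. (2024) argued that averaging damages the cooperation between layers. They proposed FedPart, which splits the network into $M$ groups and trains them in a cycle. Their main theorem states that
$$\frac1T\sum_{t=1}^T\mathbb E\|S^t\odot\nabla f(\bar w^{t-1})\|^2=O\Big(\frac1{\sqrt{MNT}}\Big),\tag{1}$$
where $S^t$ is the mask of the trainable layers and $\bar w^t$ is the average model. Besides smoothness and bounded variance, the proof needs bounded gradients, comparable noise under all masks, and at least $(MNT)^{3/4}$ rounds.

The left side of (1) sees only a fraction $1/M$ of the gradient. It therefore cannot be compared directly with the $O(1/\sqrt{NT})$ full-gradient rate of full network training. The bound also does not distinguish between rules for selecting layers.

We address both points by separating two curvatures: the smoothness $L$ of the whole network and the smoothness $\ell$ within one layer. If the trainable layers are drawn independently, the randomness of the selection costs $M\ell$, and curvature across layers adds only $L$. A fixed cycle cannot exploit this. Our contributions, under the conditions of Theorem 1, are as follows.

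- **A stronger form of (1).** With random masks, we replace $L$ by $\ell+L/M$, remove the bounded-gradient and comparable-noise assumptions, and lower the number of rounds from order $T^{3/4}$ to order $T^{1/2}$.
- **Optimal rates for three selection rules.** We prove matching upper and lower bounds for cyclic, shared and client-specific masks, with no logarithmic gaps. The three rules are separated by powers of $M$.
- **An exact comparison with full updates.** Partial updates never improve the order of the minimax full-gradient rate. Shared random masks match it precisely when $\ell=O(L/M)$.

## 2 Related Work

The closest results fall into three groups.

**Partial training and partial communication.** FedPLT (Dabaja and El-Azouzi, 2026) analyzes static assignments of parameters to clients. FedBCGD (Liu et al., 2024) uploads one block per client but trains all parameters locally, so it lies outside our model. Mishchenko et al. (2020) let workers sample blocks independently.

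MARINA (Gorbunov et al., 2021) attains the factor $L(1+M/\sqrt N)$ with exact gradients. Its online version and DASHA (Tyurin and Richtárik, 2023) handle noise under mean-squared smoothness of the stochastic gradients, which we do not assume. Our client-specific method uses recursive gradient differences as in SPIDER (Fang et al., 2018) and nested reference points as in Zhou et al. (2018).

**Block coordinate descent.** For one random layer per round, our shared-mask upper bound is essentially known (Dang and Lan, 2015). For several layers, constants of the form $L+M\ell$ appear in parallel coordinate descent (Bradley et al., 2011; Richtárik and Takáč, 2016; Qu and Richtárik, 2016). Those analyses use partial separability or a fixed matrix that bounds the curvature everywhere. Our Lemma 3, a Lindeberg-type replacement argument, needs only the two numbers $L$ and $\ell$.

Sun and Ye (2021) separate cyclic from randomized coordinate descent on convex quadratics. Our separation applies to every algorithm that follows the cyclic schedule.

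**Lower bounds.** We build on the chains with hidden random directions of Carmon et al. (2020) and the localized Bernoulli noise of Arjevani et al. (2023). The full-network rate is known; see, for example, Lu and De Sa (2021). Tyurin (2025) uses chain links that require several coordinates to prove lower bounds for zero-respecting methods with random sparsification.

Peng et al. (2026) prove the optimal $\sqrt N$ factor for individually smooth finite sums. One of our instances uses the same balance between the cost of a link and the number of links. Our construction splits every link across both layers and clients, and allows adaptive local steps.

## 3 Method

We first specify the class of algorithms, then give one method for each selection rule, and finally state the rates. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

### 3.1 Partial Network Updates

The goal is to find a point with small gradient for
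$$f=\frac1N\sum_{i=1}^N f_i,\qquad f_i(w)=\mathbb E_{x\sim\mathbf D_i}\mathcal L(x|w).$$
The vector $w$ consists of $MJ$ layers of arbitrary sizes. We arrange them in an array with $M$ rows, called *groups*, and $J$ columns. A *mask* is the indicator of at most $J$ layers.

An algorithm runs for $R$ rounds. At the start of a round it assigns a mask $S_i$ to each client. Client $i$ then makes $E$ sequential queries at arbitrary points $w$. Each query returns $S_i\odot\nabla\mathcal L(x|w)$ for a fresh sample $x\sim\mathbf D_i$. All answers are shared at the end of the round. Every choice may depend on shared randomness and on the information available so far. The algorithm finally outputs any point $\hat w$. We write $T=RE$.

We consider three nested classes.

- **Cyclic:** all clients use groups $1,2,\dots,M,1,2,\dots$ in this order.
- **Shared:** all clients use the same mask, chosen freely in each round.
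- **Client-specific:** each client may have its own mask.

Masked local SGD with one group per round, as in the partial-update phase of FedPart, is a cyclic algorithm.

### 3.2 Selecting Trainable Layers

Let $G_i(w)$ be the mean of $E$ fresh stochastic gradients of client $i$ at $w$. Only its masked part is ever computed. A *random mask* contains one uniformly random layer from each column, independently across columns. Each method starts at $0$ and outputs a uniformly random point among those from which it took a step. Step sizes and segment lengths are given in Appendix A.

**Cyclic masks.** Keep $w$ fixed for one cycle, and assemble the client averages of the $M$ groups into a vector $g$. If $J\ell\ge L$, set $w\leftarrow w-\eta g$. Otherwise, first keep one independent, uniformly random layer of $g$ in each group, multiply it by $J$, and set the rest to zero.

**Shared masks.** Draw a random mask $S$ and set
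$$w\leftarrow w-\eta M\,S\odot\frac1N\sum_{i}G_i(w).$$

**Client-specific masks.** With independent random masks $S_i$, two rounds produce
$$D(w,v)=\frac MN\sum_i S_i\odot\big(G_i(w)-G_i(v)\big).$$
Divide the steps into segments of length $r$. Each segment has a starting point $v$ and an estimate $h$ of $\nabla f(v)$.

1. In segments $1,q+1,2q+1,\dots$, compute $h$ by one cycle through the groups at $v$.
2. In every other segment, add to the previous $h$ the mean of $r$ independent copies of $D(v,v_{\rm prev})$, where $v_{\rm prev}$ is the previous starting point.
3. Take $r$ steps $w\leftarrow w-\eta\,(h+D(w,v))$.

When the noise is large, this method is replaced by the shared-mask method.

### 3.3 Convergence Analysis

**Assumption 1:** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2:** Stochastic gradients are unbiased, and $\mathbb E\|\nabla\mathcal L(x|w)-\nabla f_i(w)\|^2\le\sigma^2$ for all $i$ and $w$.

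**Assumption 3:** When all other layers are frozen, $f$ is an $\ell$-smooth function of any one layer, where $L/(MJ)\le\ell\le L$.

Assumption 1 implies Assumption 3 with $\ell=L$, so the third assumption excludes no problem. The other endpoint occurs when $f$ depends only on the sum of equally sized layers.

The *minimax error* of a class is the infimum over its algorithms of the supremum of $\mathbb E\|\nabla f(\hat w)\|^2$ over all problems, of any dimension, that satisfy these assumptions.

**Theorem 1:** *Under Assumptions 1–3, let $N\ge2$, $R\ge12M$ and $NT\ge M\sigma^2/(\ell\Delta)$. Up to universal constants, the minimax error is*
$$\frac{A\Delta}{R}+\sqrt{\frac{B\Delta\sigma^2}{NT}},\tag{2}$$
*with the following coefficients.*

| Masks | $A$ | $B$ |
|---|---|---|
| Cyclic | $ML$ | $M\min\{L,J\ell\}$ |
| Shared | $L+M\ell$ | $L+M\ell$ |
| Client-specific | $L+M\min\{\ell,L/\sqrt N\}$ | $L+M\ell$ |

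*The methods of Section 3.2 attain the upper bounds, which do not need the conditions on $N$ and $NT$.*

Appendices A and B prove the upper and lower bounds. The next statement uses the same criterion as (1).

**Corollary 2:** *Under Assumptions 1–3, for all $R,E\ge1$, the shared-mask method satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|S^t\odot\nabla f(\bar w^{t-1})\|^2\lesssim\frac{(\ell+L/M)\Delta}{R}+\sqrt{\frac{(\ell+L/M)\Delta\sigma^2}{MNT}}.$$

**Comparison with (1).** Take $\ell=L$ and regard $L,\Delta,\sigma$ as positive constants. Corollary 2 gives the rate (1) with about $\sqrt{MNT}$ rounds instead of $(MNT)^{3/4}$. Client-specific masks reach the corresponding full-gradient rate with about $\sqrt{NT/M}+\sqrt{MT}$ rounds. Within the range of Theorem 1, both counts are optimal for their classes. If $\ell=L/M$, the statistical term improves by a further factor of order $\sqrt M$.

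**Comparison with full updates.** Full network training is the case $M=1$, where $A\asymp B\asymp L$. If $\ell=L$, every partial method has a worst-case statistical term that is larger by order $\sqrt M$. For large $T$, this remains true under the additional assumptions of Wang et al. (Appendix C). If $\ell\lesssim L/M$, shared random masks lose only a constant factor.

**Comparison of selection rules.** For $J=M$ and $\ell=L/M$, cyclic masks have $A=B=ML$, whereas shared masks have $A=B=2L$. For $\ell=L$ and $N\ge M^2$, shared masks have $A\asymp ML$, whereas client-specific masks have $A\asymp L$.

### 3.4 Analysis of Communication and Computational Cost

For sufficiently small $\varepsilon$, Theorem 1 shows that the optimal number of rounds for error $\varepsilon^2$ is
$$R\asymp\frac{A\Delta}{\varepsilon^2}+\frac{B\Delta\sigma^2}{NE\varepsilon^4}.$$

**Communication Cost.** Suppose that layers have equal sizes and each client uploads one masked vector per round, as in our methods. For large $E$, its total upload is of order $(A/M)\Delta/\varepsilon^2$ full models. Cyclic masks have $A/M=L$, so in the worst case the extra rounds cancel the saving per round. Shared masks reduce this coefficient to $L/M+\ell$, and client-specific masks reduce it to $L/M+\min\{\ell,L/\sqrt N\}$. The shared method also broadcasts only $J$ layers per round. The client-specific method broadcasts a full model per step.

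**Computational Cost.** When the noise term dominates, each client needs order $B\Delta\sigma^2/(N\varepsilon^4)$ masked gradients. Client-specific masks can thus save rounds relative to shared masks, but not samples.

## 4 Conclusion and Limitation

Two curvature constants and the selection rule determine the worst-case cost of partial network updates. Random selection is as effective as full training when $\ell\lesssim L/M$, while a fixed cycle can be polynomially slower.

Our methods use the local samples as a minibatch and need the problem parameters for tuning. The lower bounds cover local steps, but we do not claim that unmodified FedPart attains the cyclic rate. The lower bounds require high dimension. They do not cover sample reuse or the full-network rounds that Wang et al. insert in their experiments. We have not measured $\ell/L$ on real networks.

## Appendix A. Proof of the Upper Bounds

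**Lemma 3:** *Let $X_1,\dots,X_n$ be independent square-integrable random vectors, each supported on a single, possibly random, layer. Then*
$$\mathbb Ef\Big(w+\sum_jX_j\Big)\le f\Big(w+\sum_j\mathbb EX_j\Big)+\frac12\sum_j\Big(\ell\,\mathbb E\|X_j\|^2+L\|\mathbb EX_j\|^2\Big).$$

*Proof.* For fixed $v$, Assumption 3 and then Assumption 1 give
$$\begin{aligned}\mathbb Ef(v+X_j)&\le f(v)+\langle\nabla f(v),\mathbb EX_j\rangle+\tfrac\ell2\mathbb E\|X_j\|^2\\&\le f(v+\mathbb EX_j)+\tfrac L2\|\mathbb EX_j\|^2+\tfrac\ell2\mathbb E\|X_j\|^2.\end{aligned}$$
Replace the $X_j$ by their means one at a time, conditioning on the others. ∎

For a fixed vector $g$ and a random mask $S$, apply the lemma to the $J$ columns of $MS\odot g$. This gives $\mathbb Ef(w+MS\odot g)\le f(w+g)+\frac12(M\ell+L)\|g\|^2$. If $g$ is random and independent of $S$, one more use of $L$-smoothness gives
$$\mathbb Ef(w+MS\odot g)\le f(w+\mathbb Eg)+(L+M\ell)\,\mathbb E\|g\|^2.\tag{3}$$
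We also use the standard descent inequality, valid for $\eta\le1/L$ and every vector $e$:
$$f\big(w-\eta(\nabla f(w)+e)\big)\le f(w)-\tfrac\eta2\|\nabla f(w)\|^2+\tfrac\eta2\|e\|^2.\tag{4}$$

Put $s=\sigma^2/E$. For each class and every $a\ge A$, we give parameters such that
$$\mathbb E\|\nabla f(\hat w)\|^2\lesssim\frac{a\Delta}R+\frac{Bs}{aN}.\tag{5}$$
The choice $a=\max\{A,\sqrt{BsR/(N\Delta)}\}$ then gives the upper bound in (2).

### A.1 Shared masks

Take $\eta=1/(4a)$. By (3) and (4), one step satisfies
$$\mathbb Ef(w^+)\le f(w)-\tfrac\eta2\|\nabla f(w)\|^2+B\eta^2\big(\|\nabla f(w)\|^2+s/N\big).$$
Since $B\eta\le1/4$, summing over $R$ rounds bounds the error by $16a\Delta/R+Bs/(aN)$, for every $R\ge1$.

The model is constant within a round, and the mask is independent of it. Thus $\mathbb E\|S\odot\nabla f(w)\|^2=\mathbb E\|\nabla f(w)\|^2/M$, which also proves Corollary 2.

### A.2 Cyclic masks

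Take $\eta=M/(4a)\le1/(4L)$. The vector $g$ assembled in one cycle has independent group components and mean $\nabla f(w)$. All groups are queried at the same point, so their variances sum to at most $s/N$.

If $J\ell\ge L$, smoothness gives $\mathbb Ef(w^+)\le f(w-\eta\nabla f(w))+L\eta^2s/(2N)$. Otherwise, Lemma 3 applied to the $M$ groups gives
$$\mathbb Ef(w^+)\le f(w-\eta\nabla f(w))+\tfrac{\eta^2}2\Big[(J\ell+L)\|\nabla f(w)\|^2+J\ell s/N\Big].$$
In both cases, (4) yields
$$\mathbb Ef(w^+)\le f(w)-\frac\eta4\|\nabla f(w)\|^2+\frac{\eta^2Bs}{2MN}.$$
Summing over $\lfloor R/M\rfloor\ge R/(2M)$ cycles proves (5).

### A.3 Client-specific masks

If $a\ge B$, use the shared method. Otherwise $A\le a<B$. This forces $L/\sqrt N<\ell$, and hence $a\ge L+ML/\sqrt N$. Set
$$\eta=\frac1{10a},\qquad r=\Big\lceil M\sqrt{a/B}\Big\rceil,\qquad q=\Big\lceil\frac Mr\Big\rceil,\qquad\nu=\frac{Bs}{aN}.$$
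Since $B\le2ML$, we have $M\sqrt{a/B}\ge1/2$. Therefore
$$r\le M,\qquad\frac aB\le\frac{r^2}{M^2}\le\frac{4a}B,\qquad\frac{\eta^2L^2M^2}N\le\frac1{100},\qquad\frac sN\le\nu.\tag{6}$$

Each client satisfies $\mathbb E\|G_i(w)-G_i(v)\|^2\le L^2\|w-v\|^2+2s$. By independence across clients, $D(w,v)$ has mean $\nabla f(w)-\nabla f(v)$ and variance at most $\frac MN(L^2\|w-v\|^2+2s)$.

For a segment with iterates $w_0=v,w_1,\dots,w_r$ and error $e=h-\nabla f(v)$, define
$$\Gamma=\frac1r\sum_{k<r}\mathbb E\|\nabla f(w_k)\|^2,\qquad\mathcal E=\mathbb E\|e\|^2,$$
$$V=2s+L^2\max_{k\le r}\mathbb E\|w_k-v\|^2,\qquad U=\frac{M^2V}{Nr^2}.$$
These quantities are finite by induction over the steps. A bar denotes the average over all segments.

**Displacement.** Each step equals $-\eta(\nabla f(w_k)+e)$ plus a martingale difference with second moment at most $\eta^2MV/N$. Hence
$$V\le2s+3\eta^2L^2\big(r^2\Gamma+r^2\mathcal E+rMV/N\big).$$
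By (6), the term containing $V$ on the right is at most $V/2$. So $V\le4s+6\eta^2L^2r^2(\Gamma+\mathcal E)$, and
$$U\le4\nu+0.06\,(\Gamma+\mathcal E).\tag{7}$$

**Error of the estimate.** A fresh estimate has $\mathcal E\le s/N$. Each recursive update adds a conditionally centered error. Its second moment is at most $MV/(Nr)=(r/M)U$, with $U$ taken from the preceding segment. Each segment contributes to at most $q-1\le M/r$ later estimates, so
$$\bar{\mathcal E}\le\nu+\bar U.\tag{8}$$
Together, (7) and (8) give $\bar U\le5\nu+\bar\Gamma/10$.

**Descent.** Apply (3) to one client at a time, with $g=-\eta(G_i(w_k)-G_i(v))/N$, and then apply (4). This gives
$$\mathbb Ef(w_{k+1})\le\mathbb Ef(w_k)-\tfrac\eta2\mathbb E\|\nabla f(w_k)\|^2+\tfrac\eta2\mathcal E+\eta^2BV/N.$$
By (6), $\eta BV/N\le4\eta aU=0.4U$. Summing over all $n$ steps gives
$$\bar\Gamma\le\frac{20a\Delta}n+\bar{\mathcal E}+0.8\bar U\le\frac{20a\Delta}n+10\nu+0.18\bar\Gamma.$$
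Thus $\bar\Gamma\le25a\Delta/n+13\nu$.

**Rounds.** The steps use $2n$ rounds and the recursive updates use at most $2n$. The fresh estimates use $M\lceil n/(rq)\rceil\le n+M$ rounds. Let $n$ be the largest multiple of $r$ with $5n+M\le R$. Then $n\ge(R-6M)/5\ge R/10$, which proves (5). ∎

## Appendix B. Proof of the Lower Bounds

We construct a chain of links, each divided into cells that hide random directions. An algorithm must discover a constant fraction of a link before it can see the next. Different placements of the cells on the layers give the different terms of (2). Auxiliary notation in this appendix is independent of Appendix A.

### B.1 The construction

Fix integers $K,n\ge1$, a number $H\in\{2,N\}$ and a probability $p\in(0,1]$. Split the clients as evenly as possible into $H$ classes. Class $h$ then contains a fraction $\pi_h\ge1/(2H)$ of them.

A *cell* is a triple $c=(t,b,h)\in[K]\times[n]\times[H]$. *Link* $t$ consists of the $Q=nH$ cells with first index $t$, and we write $c\in t$ for these. Each cell has a variable $z_c\in\mathbb R^{d_0}$ and a unit vector $u_c\in\mathbb R^{d_0}$. On the space of all $z=(z_c)$, we use the inner product $Q^{-1}\sum_c\langle z_c,z'_c\rangle$.

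Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $\varphi:\mathbb R\to[-2,2]$ with bounded first and second derivatives, such that

- $\psi=0$ on $(-\infty,1/8]$ and $\psi=1$ on $[1/4,\infty)$;
- $\varphi(x)=x$ on $[-1,1]$.

Since $\psi\ge0$ has bounded second derivative, $(\psi')^2\lesssim\psi$. Define $g_0=1$ and
$$x_c=\frac{\langle u_c,z_c\rangle}{\sqrt{1+\|z_c\|^2/H}},\qquad y_t=\frac1Q\sum_{c\in t}\psi(x_c),\qquad g_t=\psi(y_t-5/8),$$
$$\rho_t=\frac1Q\sum_{c\in t}(2+\varphi(x_c)),\qquad X_{t,h}=\frac1{\pi_hQ}\sum_{b}x_{t,b,h},\qquad Z_t=\sum_{j=t}^Kg_j.$$
The gate $g_t$ is $0$ when $y_t\le3/4$ and $1$ when $y_t\ge7/8$. Finally, let
$$F=\frac1Q\sum_c\Big(\sqrt{1+\|z_c\|^2}-1\Big)-\sum_{t=1}^Kg_{t-1}\rho_t,$$
$$\Phi_h=\sum_{t=1}^Kg_{t-1}\big(1-\psi(Z_t)\big)X_{t,h},\qquad\Phi=\sum_h\pi_h\Phi_h.$$

**Lemma 4:** *For all unit vectors $u_c$, the following hold.*

1. *$F(0)-\inf F\le4K$, $\|\nabla F\|^2\lesssim K$ and $\|\nabla^2F\|\lesssim1$.*
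2. *$\|\nabla\Phi_h\|\lesssim\sqrt H$ and $\|\nabla^2\Phi_h\|\lesssim\sqrt H$.*
3. *If $y_t<7/8$ for some $t$, then $\|\nabla F\|^2\ge2^{-9}$.*

*Proof.* The function $\langle u,z\rangle/\sqrt{1+\|z\|^2}$ has value and gradient bounded by $1$, and Hessian bounded by $6$. By rescaling, as a function on $\mathbb R^{d_0}$,
$$|x_c|\le\sqrt H,\qquad\|\nabla x_c\|\le1,\qquad\|\nabla^2x_c\|\le6/\sqrt H.$$
In our inner product, a function $Q^{-1}\sum_ca_c(z_c)$ has gradient $(\nabla a_c)_c$ and block-diagonal Hessian $(\nabla^2a_c)_c$. Hence the values, gradients and Hessians of $y_t$, $\rho_t$ and $g_t$ are $O(1)$, and $\|\nabla g_t\|^2\lesssim g_t$. Likewise,
$$|X_{t,h}|\le2\sqrt H,\qquad\|\nabla X_{t,h}\|\le2\sqrt H,\qquad\|\nabla^2X_{t,h}\|\le12\sqrt H.$$

*Part 1.* We have $F(0)\le0$ and $F\ge-4K$. The first sum in $F$ has squared gradient norm at most $K$ and Hessian norm at most $1$. In the second sum, terms whose indices have the same parity depend on disjoint links. The derivative bounds follow.

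*Part 2.* Put $P_t=(1-\psi(Z_t))X_{t,h}$. At a given point, let $I=\{t:Z_t\le1/4\}$. For $t\notin I$, the function $P_t$ vanishes near that point. The set $I$ is a final segment of $[K]$, so
$$\sum_{t\in I}g_{t-1}\le\frac54,\qquad\sum_{t\in I}\|\nabla g_{t-1}\|^2\lesssim1.\tag{9}$$
Different gates depend on different links. For $t\in I$, this gives $\|\nabla Z_t\|^2\lesssim Z_t\le1/4$ and $\|\nabla^2Z_t\|\lesssim1$. Thus $P_t$ and its first two derivatives are $O(\sqrt H)$. Now
$$\nabla\Phi_h=\sum_{t\in I}\big(P_t\nabla g_{t-1}+g_{t-1}\nabla P_t\big),$$
$$\nabla^2\Phi_h=\sum_{t\in I}\big(P_t\nabla^2g_{t-1}+\nabla g_{t-1}\otimes\nabla P_t+\nabla P_t\otimes\nabla g_{t-1}+g_{t-1}\nabla^2P_t\big).$$
The sums weighted by $g_{t-1}$ are $O(\sqrt H)$ by (9). The sum containing $\nabla^2g_{t-1}$ is block diagonal with blocks of norm $O(\sqrt H)$. The vectors $\nabla g_{t-1}$ are mutually orthogonal, so by (9) each remaining sum has squared vector or Frobenius norm $O(H)$.

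*Part 3.* Take the first $t$ with $y_t<7/8$. Then $g_{t-1}=1$, and at least $Q/8$ cells of link $t$ have $x_c<1/4$. Fix such a cell and drop its index. With the convention $\rho_{K+1}=0$, its component of $\nabla F$ is
$$v=\frac z{\sqrt{1+\|z\|^2}}-a\nabla x,\qquad a=\varphi'(x)+\rho_{t+1}\psi'(y_t-5/8)\psi'(x)\ge\varphi'(x)\ge0.$$
Let $\beta=(1+\|z\|^2/H)^{-1/2}$. Direct differentiation gives $\langle\nabla x,u\rangle=\beta(1-x^2/H)$ and $\langle\nabla x,z\rangle=\beta^2x$. Also $\langle u,z\rangle/\sqrt{1+\|z\|^2}\le\max\{x,0\}\le1/4$. Therefore
$$\|v\|\ge-\langle v,u\rangle\ge a\beta(1-x^2/H)-1/4.\tag{10}$$

If $\|z\|\le1$, then $|x|\le1$, $a\ge1$ and $\beta^2\ge2/3$. In this case (10) gives $\|v\|\ge1/8$.

If $\|z\|>1$, then
$$\|v\|\ge\langle v,z\rangle/\|z\|\ge1/\sqrt2-a\beta\max\{x,0\}.$$
This suffices when $x\le0$. When $0<x<1/4$, adding (10) gives $2\|v\|\ge1/\sqrt2-1/4$.

So $\|v\|\ge1/8$ for at least $Q/8$ cells, which proves Part 3. ∎

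### B.2 Placing the cells on the layers

For each pair $(t,b)$, choose a set $\Lambda_{t,b}$ of at least $\kappa$ layers. Give every layer $m$ one block $w_{m,c}\in\mathbb R^{d_0}$ for each cell $c$. For $c=(t,b,h)$, set
$$(\Pi w)_c=\sqrt{Q/|\Lambda_{t,b}|}\sum_{m\in\Lambda_{t,b}}w_{m,c}.$$
With the Euclidean inner product on $w$, we have $\Pi\Pi^*=\mathrm{Id}$. The restriction of $\Pi$ to one layer has squared norm at most $1/\kappa$.

For a small universal constant $c_0$, put
$$\lambda=c_0\min\{L/\sqrt H,\ \kappa\ell\},\qquad\alpha^2=\frac{\lambda\Delta}{4K}.$$
A client in class $h$ draws $\xi\sim\mathrm{Bernoulli}(p)$ and has sample loss
$$\frac{\alpha^2}\lambda\Big(F+\Phi-\frac\xi p\Phi_h\Big)(z),\qquad z=\frac\lambda\alpha\Pi w.\tag{11}$$
The global loss is then $f=(\alpha^2/\lambda)F(z)$.

By Lemma 4, the initial gap is at most $\Delta$, each $f_i$ is $O(\lambda\sqrt H)$-smooth, and $f$ is $O(\lambda/\kappa)$-smooth within a layer. Hence Assumptions 1 and 3 hold. The stochastic gradients are unbiased, with variance
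$$O\big(H\alpha^2(1-p)/p\big).\tag{12}$$

### B.3 Limiting the progress of an algorithm

Fix an algorithm. Take $d_0=256HKQ(NT+1)$ and draw the $u_c$ independently and uniformly from the unit sphere. We compare the real run with the following *ideal run*.

The ideal run keeps a frontier $\tau$, initially $1$, and a set of *public* cells, initially empty. In a round, a client of class $h$ *opens* the cell $(\tau,b,h)$ if its mask meets $\Lambda_{\tau,b}$ and at least one of its $E$ samples has $\xi=1$. Throughout the round, the client *knows* the public cells and the cells that it opens.

After the round, all opened cells become public. If at least $Q/4$ cells of link $\tau$ are then public, the whole link becomes public and $\tau$ increases by one. The run *finishes*, and stops, if $\tau$ reaches $K+1$. A client thus knows at most $Q/4+n\le3Q/4$ cells of link $\tau$, and none of any later link.

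Queries in the ideal run are answered from a modified loss. First replace $g_j$ by zero for all $j\ge\tau$. Directions beyond link $\tau$ then disappear. Those of link $\tau$ occur in $F+\Phi-(\xi/p)\Phi_h$ only through
$$g_{\tau-1}\Big[\frac1Q\sum_{c\in\tau}\big(x_c-\varphi(x_c)\big)-\frac\xi pX_{\tau,h}\Big].\tag{13}$$
Next delete $x_c-\varphi(x_c)$ for every cell that the querying client does not know.

**Lemma 5:** *If the ideal run finishes with probability at most $1/4$, then for some choice of the $u_c$ the real run has $\mathbb E\|\nabla f(\hat w)\|^2\gtrsim\lambda\Delta/K$.*

*Proof.* An unknown cell $c=(\tau,b,h)$ can affect an ideal answer only through the last term of (13), for a client of class $h$ with $\xi=1$. Since this client has not opened $c$, its mask misses $\Lambda_{\tau,b}$. The answer then contains no derivative with respect to $z_c$. So every ideal answer depends on an unknown $u_c$ only through the scalar $\langle u_c,z_c\rangle$.

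Fix a cell $c$. Condition on the algorithm's randomness, all samples and all other directions. List the components $z_c$ of the queries made without knowing $c$, ordered by round, client and local step. Append the output's component if $c$ is not public at the end.

If $c$ is not public at the start of a round, no client knew it in an earlier round. Within a round, clients do not communicate. Hence each listed vector is determined by the inner products of $u_c$ with the preceding listed vectors.

Apply Gram–Schmidt to the list and pad the result to $NT+1$ orthonormal vectors. Each is still determined by the preceding inner products. By induction and rotational invariance, given those inner products, the remaining component of $u_c$ is uniform on a sphere in the orthogonal complement. The inner products therefore have the law of the first $NT+1$ coordinates of a uniform unit vector. So the projection of $u_c$ onto the span of the list has expected squared norm at most $(NT+1)/d_0$.

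By Markov's inequality and a union bound over the $KQ$ cells, with probability at least $3/4$ all these projections have norm at most $1/(8\sqrt H)$. On this event, $|x_c|\le1/8$ for every unknown cell at every query. Consequently $y_j\le3/4$, $g_j=0$ and $\nabla g_j=0$ for all $j\ge\tau$. Every deleted term $x_c-\varphi(x_c)$ also vanishes near the query. By the chain rule the ideal and real answers agree, and by induction so do the two runs.

With probability at least $1/2$, this event holds and the ideal run does not finish. The output then has $y_\tau\le1/4$, so Lemma 4 gives $\|\nabla f(\hat w)\|^2\ge2^{-9}\alpha^2$. Averaging over the directions proves the lemma. ∎

Finishing requires at least $KQ/4$ opened cells. By Markov's inequality, Lemma 5 therefore applies whenever
$$\mathbb E[\text{number of opened cells}]\le KQ/16.\tag{14}$$

### B.4 Choosing the instances

We use the following placements in every link. The values of $\lambda$ follow from $L/(MJ)\le\ell\le L$.

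| Case | Masks | Sets $\Lambda_{t,b}$ | $H$ | Order of $\lambda$ | $\mu$ |
|---|---|---|---|---|---|
| 1 | any | all layers ($n=1$) | $2$ | $L$ | $1$ |
| 2 | any | single layers ($n=MJ$) | $N$ | $\min\{\ell,L/\sqrt N\}$ | $1/M$ |
| 3 | shared | single layers ($n=MJ$) | $2$ | $\ell$ | $1/M$ |
| 4 | any | all layers ($n=1$) | $2$ | $L$ | $1$ |
| 5 | any | single layers ($n=MJ$) | $2$ | $\ell$ | $1/M$ |
| 6 | cyclic | groups ($n=M$) | $2$ | $\min\{L,J\ell\}$ | $1/M$ |

**Round terms (cases 1–3).** Take $p=1$, so that there is no noise. In one round, all clients together open at most $2$, $NJ$ and $2J$ distinct cells, respectively. In each case this number equals $\mu Q$. Thus $K=\lceil16\mu R\rceil$ satisfies (14), and $K\lesssim\mu R$ because $R\ge M$. Lemma 5 gives error $\gtrsim\lambda\Delta/(\mu R)$, that is,
$$\frac{L\Delta}R,\qquad\frac{M\min\{\ell,L/\sqrt N\}\Delta}R,\qquad\frac{M\ell\Delta}R.$$

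**Statistical terms (cases 4–6).** We may assume $\sigma>0$. In one round, a client opens at most $\mu Q$ cells, and it opens any with probability at most $Ep$. For a large universal constant $C_1$, take
$$K=\Big\lceil\sqrt{C_1\mu NT\lambda\Delta/\sigma^2}\Big\rceil,\qquad p=\min\Big\{1,\frac K{16\mu NT}\Big\}.$$
The expected number of opened cells is at most $\mu QNTp$, so (14) holds.

By (12), the variance is zero if $p=1$. Otherwise it is $O(\mu NT\lambda\Delta/K^2)$, which is at most $\sigma^2/2$ for large $C_1$. So Assumption 2 holds.

We have $\mu\ge1/M$, $\lambda\gtrsim\ell$ and $NT\ge M\sigma^2/(\ell\Delta)$. Rounding up therefore changes $K$ by at most a constant factor. Lemma 5 gives error
$$\gtrsim\sqrt{\frac{(\lambda/\mu)\Delta\sigma^2}{NT}},$$
where $\lambda/\mu$ has order $L$, $M\ell$ and $M\min\{L,J\ell\}$, respectively.

**The cyclic round term.** For $M=1$, use case 1. For $M\ge2$, take $n=1$, $H=2$ and $p=1$. Place odd links on the first $\lfloor M/2\rfloor$ groups and even links on the remaining groups. We may take $\kappa=J\lfloor M/2\rfloor\ge MJ/3$, so $\lambda\asymp L$.

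The rounds split into at most $2\lceil R/M\rceil$ intervals during which the mask stays in one of these two parts. In each interval the frontier advances at most once, because the next link lies in the other part. With $K=2\lceil R/M\rceil+1$, the ideal run never finishes. Lemma 5 gives error $\gtrsim ML\Delta/R$. This argument and case 6 also apply if each group is kept for several consecutive rounds.

For each class, the minimax error is at least the largest of the applicable bounds, and hence at least a constant times their sum. This proves Theorem 1. ∎

## Appendix C. The Lower Bounds under the Assumptions of FedPart

Wang et al. also assume that $\mathbb E\|\nabla\mathcal L(x|w)\|^2\le G^2$. They further assume that the expected norms of the noise under any two masks of density $1/M$ differ by a factor of at most $k$. We show that, for a universal constant $C$, our lower bounds persist with
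$$G^2=\sigma^2+C\sqrt N L\Delta,\qquad k=2,$$
provided that $\sigma>0$ and $NT\ge CM^2B\Delta/\sigma^2$.

Let $d$ be the dimension of $w$. Add $\langle\gamma,w\rangle$ to the loss (11), where $\gamma\sim\mathcal N(0,\frac{\sigma^2}{2d}\mathrm{Id})$ is an independent part of each sample. The variance remains at most $\sigma^2$. The proof of Lemma 5 is unchanged, since it conditions on all samples. By Lemma 4,
$$\|\nabla f_i\|^2\lesssim\alpha^2(K+H)\lesssim H\lambda\Delta\lesssim\sqrt HL\Delta,$$
which gives the bound on $G^2$.

For every mask $S$ of density $1/M$, the number $\mathbb E\|S\odot\gamma\|$ is the same and is at least $\sigma/\sqrt{\pi M}$. In the instances with $p=1$ there is no other noise, so $k=1$. In cases 4–6, the Bernoulli noise has expected norm $O(\alpha)$, because $\mathbb E|\xi/p-1|\le2$. In these cases $\alpha^2\lesssim\sqrt{B\Delta\sigma^2/(NT)}$. The condition on $NT$ makes this expected norm at most one third of $\mathbb E\|S\odot\gamma\|$, and the triangle inequality gives $k\le2$. ∎
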